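# Deep expand-and-sparsify classification: $\log\log n$ random layers are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An *expand-and-sparsify* (EaS) layer multiplies its input by a random matrix and records the positions of the $k$ largest coordinates. Existing classification guarantees for one such layer depend on the ambient dimension $d$, through either the exponent or the constant. We show that depth removes this dependence. About $\log_2\log n$ data-independent layers of polynomial width, followed by one-pass label averaging, attain the minimax rate $n^{-\beta/(2\beta+d_0)}$ for $\beta$-Hölder conditional probabilities on every set of intrinsic dimension $d_0$. The constants do not depend on $d$, no manifold or density assumption is needed, and the layers after the first may share one recurrent matrix.

We also determine the trade-off between depth and width. At each fixed depth $T\ge2$, the least width that attains this rate is $\exp\big(n^{2/((2^T-1)(2\beta+d_0))+o(1)}\big)$. At polynomial width, the least depth is $\log_2(\log n/\log\log n)+O(1)$. These lower bounds hold for every exchangeable law of the weights. When the output code is sufficiently sparse, they hold for every readout.

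## 1 Introduction

A local averaging classifier labels a test point $x$ by averaging the labels of training points in a neighborhood of $x$. Suppose the data have intrinsic dimension $d_0$ and $\eta(x)=\Pr(y=1|x)$ is $\beta$-Hölder. Then neighborhoods of radius $n^{-1/(2\beta+d_0)}$ give the optimal excess risk $n^{-\beta/(2\beta+d_0)}$. Nearest neighbor and tree methods find their neighborhoods by inspecting the data. We ask whether a randomly wired network, built without seeing any data, can supply them.

The network we have in mind is modeled on the olfactory circuit of the fly. An input $x\in\mathcal S^{d-1}$ is sent to $m$ units through random weights, and a $k$-winners-take-all ($k$-WTA) step keeps the $k$ most excited units active. Sinha [2024] turned this representation into a classifier. Each unit stores the mean label of the training points that activate it, and a prediction averages the values stored by the active units.

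That classifier is minimax-optimal in the ambient dimension. For $k=1$, however, the representation fails to adapt even to data on a circle [Dasgupta and Tosh, 2020]. Sinha's second algorithm learns a threshold for each unit. It attains the exponent $\beta/(2\beta+d_0)$ for nearly uniform distributions on manifolds of positive reach, with a constant that may be exponential in $d$. That paper closes by asking for adaptation with constants free of $d$, and suggests choosing the projections from the data.

We show that no part of the representation has to depend on the data. It is enough to apply the layer several times. If two codes disagree in a small fraction $\delta$ of their active units, a sparse Gaussian layer of width $m$ raises that fraction to about $\sqrt{\delta\log m}$. So $T$ layers pull apart inputs at distance about $(\log m)^{-(2^T-1)/2}$, and each layer doubles the number of digits that the code resolves. We also show that no random wiring does better.

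Throughout, we write
$$\alpha=\frac1{2\beta+d_0},\qquad \gamma_T=\frac{2\alpha}{2^T-1},\qquad T_n=\log_2\frac{\alpha\log n}{\log\log n}.$$
Our contributions are the following.

- **Adaptation free of $d$.** A stack of $\lceil T_n+2+\varepsilon\rceil$ Gaussian $k$-WTA layers of polynomial width attains the minimax rate with Sinha's averaging rule. There is no logarithmic loss and no dependence on $d$ (Theorem 3.6 and Corollary 3.7).
- **A depth hierarchy.** At each fixed depth $T\ge2$, the logarithm of the least sufficient width lies between $cn^{\gamma_T}$ and $Cn^{\gamma_T}\log n$. Every added layer therefore gives a superpolynomial saving. Polynomial width requires depth $T_n+1-o(1)$. The lower bounds cover Gaussian, spherical, heavy-tailed and sparse binary weights (Corollary 4.5).
- **Other readouts.** At polynomial width, depth $T_n-O(1)$ is necessary for every readout of a code with polylogarithmically many active units. In Gaussian networks it is necessary for every linear readout, however trained, with up to $n^{(1-\varepsilon)\alpha d_0}$ active units.
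- **Learned thresholds do not replace depth.** One Gaussian layer of polynomial width, with arbitrary thresholds and an averaging readout, has no polynomial rate over one-dimensional sets (Theorem 4.6).

Section 2 reviews earlier work. Section 3 analyzes the classifier, Section 4 gives the lower bounds, and Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Related work

The rate $n^{-\beta/(2\beta+d_0)}$ is classical [Györfi et al., 2002, Audibert and Tsybakov, 2007]. Adaptation to intrinsic dimension is known for data-dependent neighborhoods, such as nearest neighbors [Kpotufe, 2011] and random projection trees [Kpotufe and Dasgupta, 2012].

Dasgupta and Tosh [2020] proved approximation bounds for one EaS layer. One of their bounds is free of $d$, but it draws the rows from the support of the data. Sinha [2024] treated classification, and Sinha and Tosh [2026] treated density and mode estimation. Asghari et al. [2026] study learned EaS layers, mainly through experiments. The guarantees in these papers concern a single layer.

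The square-root growth of small perturbations in random binary networks is a known form of chaos [van Vreeswijk and Sompolinsky, 1998]. Keup et al. [2021] argued that its transient phase helps classification. For Gaussian sign networks, Jonasson et al. [2023] proved noise stability at bounded depth and noise sensitivity at growing depth. Di Lillo et al. [2025] showed that the covariance regularity index of wide Heaviside networks halves with each layer. Radhakrishnan et al. [2023] proved consistency of certain infinitely wide and deep networks. To our knowledge, minimax rates with matching depth and width bounds have not been obtained for random EaS networks.

Several of our tools have earlier sources. The overlap of two sparse random codes was studied by Babadi and Sompolinsky [2014] and Papadimitriou and Vempala [2019], and in hashing by Andoni et al. [2015]. Lemma 3.4 is an estimate of this kind. Our first layer plays the role of a random hyperplane tessellation [Plan and Vershynin, 2014], except that its units compete. Quantizing an input and then hashing it goes back to the cerebellar model of Albus [1975]. Lemma 4.2 uses the block argument of Peres [2004], together with a standard influence bound for biased functions that is also used by Kane [2014].

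## 3 The deep EaS classifier

Let $\mu$ be a distribution on a closed set $\mathcal X\subset\mathcal S^{d-1}$, where $d\ge2$. We assume that $\eta$ is *$(L,\beta)$-smooth*: $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$, with $0<\beta\le1$. The excess risk of a classifier $g$ over the Bayes classifier $g_*$ is
$$\mathcal E(g)=\mathbb E\big[\,|2\eta(x)-1|\;\mathbb I[g(x)\ne g_*(x)]\,\big].$$
The expectation is over the test point, the $n$ i.i.d. training examples and the network. A plug-in rule $g=\mathbb I[\hat\eta\ge1/2]$ satisfies $\mathcal E(g)\le2\mathbb E|\hat\eta(x)-\eta(x)|$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Let $N(r)$ be the least number of balls of radius $r$, centered on the sphere, that cover $\mathcal X$.

**Definition 3.1.** The set $\mathcal X$ is *$(A,d_0)$-homogeneous* if, for all $x\in\mathcal X$ and $0<r\le R$, the set $\mathcal X\cap B(x,R)$ can be covered by at most $A(R/r)^{d_0}$ balls of radius $r$. We write $\mathcal P$ for the class of distributions with $(A,d_0)$-homogeneous support and $(L,\beta)$-smooth $\eta$.

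This is Assouad's notion of dimension. By a volume argument it follows from the manifold assumption of Sinha [2024], with $A$ independent of $d$. It also allows corners, self-intersections, fractals and arbitrary $\mu$.

Let $\Gamma_k$ set the $k$ largest coordinates of a vector to one and the others to zero, breaking ties by index. The representation is
$$z_0(x)=x,\qquad z_\ell(x)=\Gamma_{k_\ell}\big(\Theta_\ell z_{\ell-1}(x)\big),\quad \ell=1,\dots,T.\tag{1}$$

---

**Algorithm 1.** The parameters are the width $m$, the depth $T$, the sparsities $k_1=\dots=k_{T-1}=k$, and any output sparsity $1\le k_T\le k$.

1. Draw $\Theta_1\in\mathbb R^{m\times d}$ and $\Theta_2,\dots,\Theta_T\in\mathbb R^{m\times m}$ with independent $N(0,1)$ entries. In the *recurrent* version, take $\Theta_2=\dots=\Theta_T$.
2. **Train.** Let $C_j=\{x:z_T(x)[j]=1\}$. Set $\hat\eta_j$ to the mean label of the training points in $C_j$, or to $0$ if there are none.
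3. **Predict.** Compute $\hat\eta(x)=\frac1{k_T}\sum_{j:x\in C_j}\hat\eta_j$ and return $g(x)=\mathbb I[\hat\eta(x)\ge1/2]$.

---

Steps 2 and 3 are those of Sinha [2024]. We call them the *averaging readout*.

Put $\delta(u,v)=1-u\cdot v/(\|u\|\|v\|)$ and $\delta_\ell(x,x')=\delta(z_\ell(x),z_\ell(x'))$. For unit vectors, $\delta(u,v)=\|u-v\|^2/2$. For binary vectors with $k$ ones, $\delta$ is the Hamming distance divided by $2k$. For a standard Gaussian matrix $\Theta$ with $m$ rows, $W(u)$ denotes the support of $\Gamma_k(\Theta u)$.

We fix a large absolute constant $C_0\ge6400$ and work in the regime
$$n\ge2,\qquad C_0\log n\le k\le n,\qquad m\ge n^6,\qquad \tau=\sqrt{\log m},\qquad h=\frac1{k\tau}.\tag{2}$$
These conditions force $n$ to be large. The quantity $h$ will be the bandwidth of the classifier.

### 3.1 The cells of the first layer

Call the set of inputs sharing a value of $z_1$ a *cell*. The next two lemmas show that cells have size about $h$ along the data. The first bounds how many cells meet a small set. We write $\|D\|_\psi=\inf\{w>0:\mathbb Ee^{D^2/w^2}\le2\}$.

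**Lemma 3.2.** *Let $1\le k<m$ and $t\ge\max(2,\sqrt{\log m})$. Let $S$ be a finite set of unit vectors within distance $1$ of a unit vector $p$. Put $v_x=x/(x\cdot p)-p$ and $D=\max_{x\in S}|\theta\cdot v_x|$, where $\theta$ is standard Gaussian.*

*(i) If $\|D\|_\psi\le1/(kt)$, the expected number of distinct sets $W(x)$, $x\in S$, is at most $C$.*

*(ii) If $\|D\|_\psi\le1/t$, then $\mathbb E\big|\bigcup_{x\in S}W(x)\big|\le Ck$.*

**Lemma 3.3.** *Assume (2). Let $u,v$ be unit vectors and $\xi=\min(1,\tau\|u-v\|)$. With probability at least $1-3e^{-ck\xi}-1/m$, we have $|W(u)\setminus W(v)|>k\xi/80$.*

In particular, for $C_0$ large enough,
$$\Pr\big(z_1(x)=z_1(x')\big)\le3e^{-c\|x-x'\|/h}+4n^{-6}.\tag{3}$$

### 3.2 Separating the cells

Adjacent cells share all but one of their active units, so the averaging readout barely distinguishes them at depth one. The later layers repair this. Repeated use of Lemma 3.3 enlarges the difference between two codes, and the next lemma removes what is left of their overlap.

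**Lemma 3.4.** *Assume (2), and let $u,v$ be unit vectors with $\delta=\delta(u,v)\le1$. Outside an event of probability $2e^{-k/4}$, the number $|W(u)\cap W(v)|$ is bounded by a binomial variable of mean at most $2k\,m^{-\delta/(4-2\delta)}$.*

Put $T'=T$ if $m\ge n^{C_0}$, and $T'=T-1$ otherwise. Our condition on the depth is
$$T'\ge2,\qquad T\le n,\qquad \log m\ \ge\ C_0\,h^{-2/(2^{T'}-1)}\,(\log n)^{2^{T'-1}/(2^{T'}-1)}.\tag{4}$$

**Lemma 3.5.** *Assume (2) and (4). Fix $\Theta_1$ and two inputs in different cells. In both versions of Algorithm 1, the probability that their output codes share an active unit is at most $Cn^{-3/2}$.*

### 3.3 Convergence rate of Algorithm 1

By Lemma 3.5, the classifier agrees with the histogram rule on the cells with high probability. Lemma 3.2 controls the estimation error of that rule, and (3) controls its approximation error.

**Theorem 3.6.** *Assume (2) and (4), and let $\eta$ be $(L,\beta)$-smooth. For every $d$ and every $\mu$, both versions of Algorithm 1 satisfy*
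$$\mathcal E(g)\le C\left(L(h\log n)^\beta+\sqrt{\frac{N(ch/\sqrt{\log n})}{n}}\right).$$
*If $\mathcal X$ is $(A,d_0)$-homogeneous, then, with a constant depending only on $A$ and $d_0$,*
$$\mathcal E(g)\le C_{A,d_0}\left(Lh^\beta+\frac1{\sqrt{nh^{d_0}}}\right).$$

**Corollary 3.7.** *Fix $A$, $d_0\ge1$, $L$, $\beta$ and $\varepsilon>0$, and take $k=\lfloor n^\alpha/\sqrt{\log m}\rfloor$. Then*
$$\sup_d\ \sup_{\mathcal P}\ \mathcal E(g)=O\big(n^{-\beta/(2\beta+d_0)}\big)$$
*in each of the following cases:*

*(a) $T\ge2$ is fixed and $m=\lceil\exp(C_0n^{\gamma_T}\log n)\rceil$;*

*(b) $T=\lceil T_n+2+\varepsilon\rceil$ and $m=\lceil n^{C_0}\rceil$;*

*(c) $T=\lceil T_n+3+\varepsilon\rceil$ and $m=n^6$.*

*Remark* 3.8. For integer $d_0$ and large enough $A$, the class $\mathcal P$ allows any marginal on a $d_0$-dimensional sphere, so this rate is minimax-optimal [Audibert and Tsybakov, 2007]. If only $N(r)\le Ar^{-d_0}$ is known, the first bound of Theorem 3.6 gives the same rate up to logarithms. The choice $k_T=1$ is allowed, so the output may have a single active unit.

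## 4 Why shallow networks cannot adapt

The lower bounds apply to a much larger family of networks. In this section $d_0$ is a positive integer, $L\ge1$, and $A$ is large enough in terms of $d_0$.

**Definition 4.1.** A *randomly wired network* of depth $T$ and width $M$ has layers $z_\ell=\Gamma_{k_\ell}(\Theta_\ell z_{\ell-1}+b_\ell)$ with $m_\ell\le M$ units and $1\le k_\ell\le m_\ell/2$. The pairs (weight row, bias) of different units are independent of each other and of the data. The law of each pair is invariant under permutations of the coordinates of the row.

Different units may have different laws, and no moments are assumed. Examples are rows with i.i.d. entries, rows uniform on the sphere, and binary rows with a fixed number of ones, as in models of the fly. We call a layer *Gaussian* if it has independent $N(0,1)$ weights and no bias.

### 4.1 A square-root law for every random wiring

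**Lemma 4.2.** *Let $u,v$ be binary vectors with the same number of ones, at most half their length. Let $z$ be one randomly wired layer with $m$ units and $k$ winners. Then*
$$\mathbb E\,\delta(z(u),z(v))\le4\sqrt{\delta(u,v)\log(m/k)}.$$

In the regime (2), Lemma 3.3 shows that Gaussian layers attain this bound up to a constant, until it saturates at $1$. Iterating it gives the following.

**Lemma 4.3.** *Let $0<r\le1$, $d\ge6/r^2$ and $K=16\log M$. There are unit vectors $x,x'$ with $0.8r\le\|x-x'\|\le r$ such that every randomly wired network of width $M$ satisfies*
$$\mathbb E\,\delta_\ell(x,x')\le2\big(K^{2^\ell-1}r^2\big)^{2^{-\ell}},\qquad0\le\ell\le T.\tag{5}$$
*If the law of the first layer is rotation invariant, then (5) holds for all unit vectors with $\|x-x'\|\le r$. If that layer is Gaussian, this last statement holds for every $d$.*

### 4.2 Lower bounds on depth and width

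**Theorem 4.4.** *There are constants $c,C_1>0$, depending only on $d_0$, with the following property. Consider a randomly wired network of depth $T\ge1$ and width $M$. Put*
$$\rho=(C_1\log M)^{-(2^T-1)/2},$$
*and let $0<r\le1$. In each case below, some distribution in $\mathcal P$ has $\mathcal E(g)\ge cr^\beta$.*

*(i) The classifier $g$ is the averaging readout, $d\ge6/r^2$, and $C_1/n\le r\le\rho$.*

*(ii) The classifier $g$ is any rule that sees the test point only through $z_T$, $d\ge6/r^2$, and $r\le\rho\,k_T^{-2^{T-1}}$.*

*(iii) The classifier is $g(x)=\mathbb I[w\cdot z_T(x)\ge w_0]$ with $(w,w_0)$ chosen in any way, the first and last layers are Gaussian, $d>d_0$, and $r\le c\rho\,k_T^{-1/d_0}(\log(3/r))^{-2^{T-2}}$.*

*In (iii), $\mu$ is uniform on a $d_0$-dimensional great sphere. In (i) and (ii), it can be taken uniform on a great circle whenever the first layer is rotation invariant.*

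**Corollary 4.5.** *Suppose a sequence of randomly wired networks, with input dimensions $d\ge n^2$, satisfies $\sup_{\mathcal P}\mathcal E(g)=O(n^{-\beta/(2\beta+d_0)})$. Then the following hold for large $n$, with $c>0$ independent of $n$ and $T$.*

*(i) For the averaging readout, $\log M\ge cn^{\gamma_T}$.*

*(ii) For any readout, $k_T^2\log M\ge cn^{\gamma_T}$.*

*(iii) For any linear readout, if the first and last layers are Gaussian and $k_T\le n^{(1-\varepsilon)\alpha d_0}$, then $\log M\cdot\log n\ge cn^{\varepsilon\gamma_T}$.*

*If $M=n^{O(1)}$, then $T\ge T_n+1-o(1)$ in case (i). Also $T\ge T_n-O(1)$ in case (iii), and in case (ii) when $k_T=(\log n)^{O(1)}$.*

Together with Corollary 3.7, this shows that the least sufficient width at fixed depth $T\ge2$ is $\exp(n^{\gamma_T+o(1)})$. That holds for the averaging readout at any sparsity, and for the best possible readout when $k_T=n^{o(1)}$. For Lipschitz $\eta$ on surfaces, the exponents $\gamma_T$ at depths $2$, $3$ and $4$ are $1/6$, $1/14$ and $1/30$.

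### 4.3 One layer with learned thresholds

The second algorithm of Sinha [2024] falls outside Definition 4.1, because its thresholds are learned. It adapts to smooth manifolds, but the next result shows that it does not adapt to general low-dimensional sets.

**Theorem 4.6.** *Consider $m\ge2$ units $\mathbb I[\theta_j\cdot x\ge t_j]$, with centered isotropic Gaussian rows and thresholds chosen in any way. Suppose $\hat\eta(x)$ combines the mean labels $\hat\eta_j$ of the units active at $x$, using non-negative coefficients of sum at most one. If $d\ge C\log m$ and $n\ge C(\log m)^9$, then some distribution in $\mathcal P$ with $d_0=1$ has $\mathcal E(\mathbb I[\hat\eta\ge1/2])\ge c(\log m)^{-4}$.*

## 5 Conclusions, limitations and future work

Random winner-take-all layers with a one-pass averaging readout adapt to intrinsic dimension, with no dependence on the ambient dimension. Depth is what makes this possible, and at polynomial width the depth required is $T_n+O(1)$.

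The results are asymptotic, and we have not tried to make the constants or the width $n^6$ practical. The choice of $k$ uses $\beta$ and $d_0$. The upper bound assumes Gaussian weights and noiseless units, and the sensitivity it exploits would also amplify neural noise. The lower bounds do not cover learned or tied hidden weights, or trained linear readouts of codes with $n^{\alpha d_0}$ or more active units. Extending the upper bound to sparse binary wiring, and finding the best depth for noisy units, remain open.

## A Proofs from section 3

### A.1 Gaussian estimates

Let $\bar\Phi$ be the standard normal tail and $\lambda=-(\log\bar\Phi)'$ its hazard rate. It is standard that $0<\lambda'<1$ and $a_+\le\lambda(a)\le1+a_+$. Integrating gives, for $s\ge0$,
$$\bar\Phi(a-s)\le\bar\Phi(a)e^{\lambda(a)s},\qquad\bar\Phi(a+s)\ge\bar\Phi(a)e^{-\lambda(a)s-s^2/2},\tag{6}$$
and, for $a'\ge a\ge0$,
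$$\bar\Phi(a')\le\bar\Phi(a)e^{-(a'^2-a^2)/2}.\tag{7}$$
Under (2), inequality (6) gives
$$m\bar\Phi(\tau)\ge\tfrac12\sqrt m\,e^{-\tau}\ge m^{1/3}\ge4k.\tag{8}$$

We use Dudley's inequality in the following form [Vershynin, 2018, Theorem 8.1.6]. If $V$ is a finite set containing $0$, with covering numbers $N(V,\epsilon)$, then
$$\Big\|\max_{v\in V}|\theta\cdot v|\Big\|_\psi\le C\int_0^\infty\sqrt{\log N(V,\epsilon)}\,d\epsilon.$$
In Lemma 3.2 we have $x\cdot p\ge1/2$, so $x\mapsto v_x$ is $6$-Lipschitz, and $v_p=0$. Hence, if $S\subset B(p,s)$ with $s\le1$,
$$\|D\|_\psi\le Cs\sqrt{\log(2|S|)}.\tag{9}$$
If $S\cup\{p\}$ also lies in an $(A,d_0)$-homogeneous set, the covering numbers of its image are at most $A(12s/\epsilon)^{d_0}$ for $\epsilon\le12s$. In that case
$$\|D\|_\psi\le C_{A,d_0}\,s.\tag{10}$$

### A.2 Proof of Lemma 3.2

For each row $\theta_j$, put $a_j=\theta_j\cdot p$ and $D_j=\max_x|\theta_j\cdot v_x|$. These two variables are independent because $v_x\perp p$. Rescaling an input does not change its winners. So $W(x)$ is the top-$k$ set of the scores $a_j+\theta_j\cdot v_x$, which lie in $[a_j-D_j,a_j+D_j]$. We compare the largest possible scores with the smallest.

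Let $F_\pm(a)=\Pr(a_1\pm D_1\ge a)$. Take $q=k$ in case (i) and $q=1$ in case (ii), and put $w=1/(qt)$. Since $q\lambda D\le D^2/w^2+\lambda^2/(4t^2)$, we have $\mathbb Ee^{q\lambda D}\le2e^{\lambda^2/(4t^2)}$. Also $q\,\mathbb ED^2\le qw^2\le1/4$. By (6) and Jensen's inequality, with $\lambda=\lambda(a)$,
$$\left(\frac{F_+(a)}{F_-(a)}\right)^q\le\big(\mathbb Ee^{\lambda D}\big)^q\,e^{q\lambda\mathbb ED+q\mathbb ED^2/2}\le e^{1/8}\big(\mathbb Ee^{q\lambda D}\big)^2\le5e^{\lambda(a)^2/(2t^2)}=:G(a).$$
The function $G$ is increasing. Put $G^*=G(\max_ja_j)$. Using $\lambda(a)^2/2\le1+a^2$, Jensen's inequality and $\mathbb Ee^{a_1^2/4}=\sqrt2$,
$$\mathbb EG^*\le5e^{1/4}\Big(\mathbb E\max_je^{a_j^2/4}\Big)^{4/t^2}\le5e^{1/4}(\sqrt2\,m)^{4/t^2}\le C.$$
Let $W^-$ be the top-$k$ set of the numbers $a_j-D_j$. Ties have probability zero.

(i) For a set $I$ of $k$ units, put $Y=\max_{j\notin I}(a_j-D_j)$. If $I=W(x)$ for some $x\in S$, then $a_i+D_i\ge Y$ for all $i\in I$. This event has probability
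$$\mathbb EF_+(Y)^k\le\mathbb E\big[F_-(Y)^kG(Y)\big]=\mathbb E\big[\mathbb I[W^-=I]\,G(Y)\big]\le\mathbb E\big[\mathbb I[W^-=I]\,G^*\big].$$
The sum over all $I$ is at most $\mathbb EG^*$.

(ii) For a unit $j$, let $Y$ be the $k$-th largest of the numbers $a_i-D_i$ with $i\ne j$. If $j$ wins at some $x\in S$, then $a_j+D_j\ge Y$. This event has probability
$$\mathbb EF_+(Y)\le\mathbb E[F_-(Y)G(Y)]\le\mathbb E\big[\mathbb I[j\in W^-]\,G^*\big].$$
The sum over all $j$ is at most $k\,\mathbb EG^*$. $\square$

### A.3 Proof of Lemma 3.3

Put $q=\lfloor k\xi/8\rfloor$. If $q=0$, the claim is vacuous for small $c$. So assume $q\ge1$, which gives $q>k\xi/16$.

Write $v=u\cos\phi+e\sin\phi$, with $e$ a unit vector orthogonal to $u$ and $\phi\in(0,\pi]$. Put $a_j=\theta_j\cdot u$ and $b_j=\theta_j\cdot e$. Relabel the units so that $a_1>\dots>a_m$. The $b_j$ are still independent standard normals.

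By (8) and the Chernoff bound, $a_{2k}\ge\tau$ except with probability $e^{-m^{1/3}/8}\le1/m$. The values $H(a_j)$, where $H=-\log\bar\Phi$, are the order statistics of i.i.d. standard exponentials. By Rényi's representation, the variables $E_i=i\,(H(a_i)-H(a_{i+1}))$ are again i.i.d. standard exponentials. Since $H'\ge\tau$ on $[\tau,\infty)$, the event $a_{2k}\ge\tau$ gives
$$a_{k-q+1}-a_{k+q}\le\frac2{k\tau}\sum_{i=k-q+1}^{k+q-1}E_i.$$
The sum is at most $4q$ except with probability $e^{-cq}$. In that case $a_{k-q+1}-a_{k+q}\le\xi/\tau\le\|u-v\|$.

Define
$$I=\{i:k-q<i\le k,\ b_i<-\tfrac12\},\qquad J=\{j:k<j\le k+q,\ b_j>\tfrac12\}.$$
As $\bar\Phi(1/2)>0.3$, both sets have at least $q/5$ elements except with probability $2e^{-cq}$. For $i\in I$ and $j\in J$,
$$\theta_j\cdot v-\theta_i\cdot v=(b_j-b_i)\sin\phi-(a_i-a_j)\cos\phi>0.$$
For $\phi<\pi/2$ this follows from $a_i-a_j\le\|u-v\|\le\tan\phi$, and for $\phi\ge\pi/2$ it is immediate.

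So at $v$, either every unit of $J$ wins or every unit of $I$ loses. In both cases $|W(u)\setminus W(v)|\ge q/5>k\xi/80$. $\square$

### A.4 Proof of Lemma 3.4

Choose $a$ with $m\bar\Phi(a)=2k$. By (8), $a\ge\tau$. By the Chernoff bound, outside an event of probability $2e^{-k/4}$, at least $k$ scores exceed $a$ at each of $u$ and $v$. Every common winner then satisfies $\theta_j\cdot(u+v)/2\ge a$.

The variable $\theta_j\cdot(u+v)/2$ has variance $1-\delta/2$. So the number of such rows is binomial, and by (7) its mean is
$$m\bar\Phi\big(a/\sqrt{1-\delta/2}\big)\le2k\exp\Big(-\frac{a^2\delta}{4-2\delta}\Big)\le2k\,m^{-\delta/(4-2\delta)}.\qquad\square$$

### A.5 Proof of Lemma 3.5

**Independent layers.** Write $\delta_\ell$ for $\delta_\ell(x,x')$, and put
$$B=\frac{\tau^2}{6400},\qquad s_\ell=\min\Big(\frac1{80},\ B\,(kB)^{-2^{1-\ell}}\Big).$$
By (4), $B\ge1$. Hence $s_\ell\ge s_1=1/k$. Since the two cells differ, $\delta_1\ge s_1$.

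Suppose $\delta_\ell\ge s_\ell$ and $\ell+1<T$. The normalized codes are at distance at least $\sqrt{s_\ell}$. Lemma 3.3 gives
$$\delta_{\ell+1}\ge\min\big(1/80,\sqrt{Bs_\ell}\big)\ge s_{\ell+1}.$$
Here $k\xi\ge\min(k,\tau\sqrt k)\ge\sqrt{C_0}\log n$, so this step fails with probability at most $4n^{-3}$. Thus $\delta_{T'-1}\ge s_{T'-1}$ except with probability $4n^{-2}$.

Condition (4) gives $B^{(2^{T'}-1)/2}\ge h^{-1}(\log n)^{2^{T'-2}}$. Since $kB\le\sqrt B/h$, we get $kB\le(B^2/\log n)^{2^{T'-2}}$. Therefore $s_{T'-1}\ge\min(1/80,(\log n)/B)$, and
$$m^{-\delta_{T'-1}/4}\le\max\big(m^{-1/320},\,n^{-1600}\big).\tag{11}$$

Suppose $m\ge n^{C_0}$, so that $T'=T$. The right side of (11) is at most $n^{-3}$. The $k_T$ winners of the last layer are among its top $k$ units. By Lemma 3.4, the outputs share a unit with probability at most $2e^{-k/4}+2n^{-2}$.

Otherwise $T'=T-1$, and the right side of (11) is at most $1/200$ because $n$ is large. By Lemma 3.4 and the Chernoff bound, layer $T'$ has at most $k/20$ common winners, except with probability $Ce^{-ck}$. Then $\delta_{T'}\ge0.95$. Applying Lemma 3.4 to the last layer, the outputs share a unit with probability at most $2e^{-k/4}+2km^{-0.45}\le Cn^{-3/2}$.

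**Recurrent version.** Let $U_\ell$ be the union of the supports of $z_\ell(x)$ and $z_\ell(x')$. Step $\ell+1$ reads only the columns indexed by $U_\ell$. As long as $U_1,U_2,\dots$ are disjoint, each step reads columns that have not been revealed before. So the two versions can be coupled to agree whenever these sets are disjoint.

In the version with independent layers, given the past, each unit belongs to $U_{\ell+1}$ with probability at most $2k/m$. The earlier sets contain at most $2kT$ units. So disjointness fails with probability at most $4k^2T^2/m\le4n^{-2}$. $\square$

### A.6 Proof of Theorem 3.6

Let $x_0$ be the test point, and put $\omega(s)=\min(1,Ls^\beta)$. Partition $\{0,\dots,n\}$ into classes $Q$ according to the value of $z_1(x_i)$. Let $V$ be the number of classes and $Q_0$ the class of $0$.

By Lemma 3.5 and a union bound, except with probability $C/\sqrt n$, no training point outside $Q_0$ shares an output unit with $x_0$. On this event $\hat\eta(x_0)$ equals $\tilde\eta$, the mean of the labels indexed by $Q_0\setminus\{0\}$, taken to be $0$ if there are none.

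Given the inputs and $\Theta_1$, the labels are independent with variance at most $1/4$. So the conditional expectation of $|\tilde\eta-\eta(x_0)|$ is at most
$$|Q_0|^{-1/2}+\frac2{|Q_0|}\sum_{i\in Q_0}\omega(\|x_i-x_0\|).$$
This also holds when $|Q_0|=1$. The $n+1$ inputs are exchangeable, so $\mathbb E[1/|Q_0|]=\mathbb EV/(n+1)$. Using exchangeability for the second term as well,
$$\mathbb E|\hat\eta(x_0)-\eta(x_0)|\le\frac C{\sqrt n}+\sqrt{\frac{\mathbb EV}{n+1}}+2\,\mathbb E\Delta,\qquad\Delta=\frac1{n+1}\sum_Q\frac1{|Q|}\sum_{i,j\in Q}\omega(\|x_i-x_j\|).\tag{12}$$
We bound $\mathbb EV$ and $\mathbb E\Delta$ with the inputs fixed.

**General sets.** Split the inputs into at most $N(r)$ groups, each inside a ball of radius $r=ch/\sqrt{\log n}$. For small $c$, (9) gives $\|D\|_\psi\le h$ for each group. Lemma 3.2(i), with $t=\tau$, then gives $\mathbb EV\le CN(r)$.

By (3), except with probability $C/n$, no class contains two inputs more than $Ch\log n$ apart. So $\mathbb E\Delta\le CL(h\log n)^\beta+C/n$. Substituting in (12) proves the first bound.

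**Homogeneous sets.** Constants now depend on $A$ and $d_0$. Take $r=\kappa h$, with $\kappa\le1$ so small that (10), at $s=r$, gives $\|D\|_\psi\le h$. Choose a maximal set of centers in $\mathcal X$ at pairwise distances greater than $r$. For $R\ge r$, at most $A(2R/r)^{d_0}$ centers lie within distance $R$ of any given center.

Group the inputs by nearest center and discard the empty groups. Let group $a$ contain $n_a$ inputs, of which $n_{aQ}$ lie in class $Q$, and let it meet $V_a$ classes. Lemma 3.2(i) gives $\mathbb EV_a\le C$. Hence $\mathbb EV\le Ch^{-d_0}$.

Let $s_{ab}$ be the distance between the centers of groups $a$ and $b$. By (3), a given input from group $a$ and a given input from group $b$ share a class with probability at most $p_{ab}=Ce^{-cs_{ab}/h}+4n^{-6}$. Since $|Q|\ge\sqrt{n_{aQ}n_{bQ}}$, two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\sum_Q\frac{n_{aQ}n_{bQ}}{|Q|}\le\mathbb E\sum_Q\sqrt{n_{aQ}n_{bQ}}\le\Big(\mathbb EV_a\cdot\mathbb E\sum_Qn_{aQ}n_{bQ}\Big)^{1/2}\le C\sqrt{n_an_bp_{ab}}.$$
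Now use $\sqrt{n_an_b}\le(n_a+n_b)/2$, symmetry in $a$ and $b$, and $\sum_an_a=n+1$. This gives
$$\mathbb E\Delta\le C\max_a\sum_b\omega(s_{ab}+2h)\sqrt{p_{ab}}.$$
For each $j\ge1$, at most $Cj^{d_0}$ groups $b$ satisfy $(j-1)h\le s_{ab}<jh$. There are at most $n+1$ groups in all. Therefore
$$\mathbb E\Delta\le CLh^\beta\sum_{j\ge1}j^{d_0+1}e^{-cj}+Cn^{-2}\le CLh^\beta+Cn^{-2}.$$
Substituting in (12) proves the second bound. $\square$

### A.7 Proof of Corollary 3.7

In all three cases $\tau\le Cn^{\alpha/3}\sqrt{\log n}$. So for large $n$, condition (2) holds and $n^{-\alpha}\le h\le2n^{-\alpha}$. By Theorem 3.6, it remains to check (4). The right side of its last inequality is at most $C_0n^{\gamma_{T'}}(\log n)^{2^{T'-1}/(2^{T'}-1)}$.

In case (a), $T'=T$ and this quantity is at most $\log m$. In cases (b) and (c), $T'\ge T_n+2+\varepsilon$, so $n^{\gamma_{T'}}\le(\log n)^{2^{-1-\varepsilon}+o(1)}$. The quantity is then at most $(\log n)^{2^{-1-\varepsilon}+1/2+o(1)}$, which is $o(\log m)$. $\square$

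## B Proofs from section 4

### B.1 Proof of Lemma 4.2

Let $u$ and $v$ have $k_0$ ones each, and assume $\delta=\delta(u,v)>0$. Put $J(p)=p\sqrt{\log(1/p)}$, which is concave on $[0,1]$.

**One unit and a fixed threshold.** Consider a unit with scores $a=\theta\cdot u+b$ and $a'=\theta\cdot v+b$, and a fixed upper half-line $I$. We claim that
$$\Pr\big(\mathbb I[a\in I]\ne\mathbb I[a'\in I]\big)\le4\sqrt\delta\,J\big(\Pr(a\in I)\big).\tag{13}$$

Put $q=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Choose disjoint blocks $P_1,\dots,P_q$ inside the support of $u$ and $P_1',\dots,P_q'$ outside it, each of size $k_0\delta$. This is possible because $k_0$ is at most half the length of $u$.

For $\sigma\in\{\pm1\}^q$, form $u_\sigma$ from $u$ by moving the ones in $P_i$ to $P_i'$ whenever $\sigma_i=-1$. Let $\sigma^i$ denote $\sigma$ with coordinate $i$ flipped. Each pair $(u_\sigma,u_{\sigma^i})$ is a coordinate permutation of $(u,v)$. So its two scores have the same joint law as $(a,a')$.

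Fix $(\theta,b)$ and let $\sigma$ be uniform. Put $f(\sigma)=\mathbb I[\theta\cdot u_\sigma+b\in I]$ and $p=\mathbb E_\sigma f$. The score is affine in $\sigma$, so $f$ is monotone in each coordinate $i$, in some direction $\epsilon_i\in\{\pm1\}$. With $Z=\sum_i\epsilon_i\sigma_i$,
$$\sum_i\Pr_\sigma\big(f(\sigma)\ne f(\sigma^i)\big)=2\,\mathbb E_\sigma[fZ]\le2\sqrt{2q}\,J(p).$$
For $p>0$, the inequality follows by optimizing over $t>0$ in
$$\exp\big(t\,\mathbb E[Z\mid f=1]\big)\le\mathbb Ee^{tZ}/p\le e^{qt^2/2}/p.$$
Average over $(\theta,b)$, apply Jensen's inequality to $J$, and divide by $q$. This proves (13).

**Competition between units.** Replace the scores $a_j$ by $a_j'$ one unit at a time. The units are independent, and $a_j$ and $a_j'$ have the same law. So every intermediate score vector has the law of $(a_1,\dots,a_m)$. Let $p_j$ be the probability that unit $j$ wins under this law. Then $\sum_jp_j=k$.

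At step $j$, unit $j$ wins exactly when its score lies in an upper half-line $I_j$. This half-line is determined by the other scores, so it is independent of $(a_j,a_j')$. The winning set changes only if the status of unit $j$ changes, and then it changes by a single swap.

Apply (13) conditionally on $I_j$ and use the concavity of $J$. The expected number of swaps is at most
$$4\sqrt\delta\sum_jJ(p_j)\le4\sqrt\delta\,mJ(k/m)=4k\sqrt{\delta\log(m/k)}.$$
The number of swaps is at least $k\,\delta(z(u),z(v))$. $\square$

### B.2 Proof of Lemma 4.3

Put $k_0=\lceil2/r^2\rceil\le3/r^2\le d/2$. Take two binary vectors with $k_0$ ones that differ by one swap, and normalize them to get $x$ and $x'$. Their distance is $r'=\sqrt{2/k_0}\in[0.8r,r]$, and $\delta_0\le r^2$.

The normalization can be absorbed into the first-layer weights, so Lemma 4.2 applies to every layer. With Jensen's inequality it gives $\mathbb E\delta_\ell\le\sqrt{K\,\mathbb E\delta_{\ell-1}}$. Induction proves (5) without the factor $2$.

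Under rotation invariance, that bound holds for every pair at distance exactly $r'$. Two unit vectors within distance $r$ make an angle at most $\pi r/2\le2r'$. Since $d\ge3$, some unit vector is at distance $r'$ from both. For $\ell\ge1$, the triangle inequality for the Hamming distance now gives (5). The case $\ell=0$ is immediate.

For a Gaussian first layer, padding the inputs with zeros does not change the law of their codes. This removes the condition on $d$. $\square$

### B.3 Proof of Theorem 4.4(i) and (ii)

Take $C_1\ge16\cdot400^2$ and $\epsilon=1/200$. We use one of two constructions.

- In general, $\mu$ is uniform on the two points of Lemma 4.3. The function $f$ takes the values $1$ and $-1$ on them, and the map $R$ exchanges them.
- Under rotation invariance, $\mu$ may instead be uniform on a great circle, parametrized by angle $\phi$. Then $f=\cos(q\phi)$ with $q=\lceil\pi/r\rceil$, and $R$ is rotation by $\pi/q$.

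In both cases $R$ preserves $\mu$, moves points by at most $r$, and satisfies $f\circ R=-f$. Moreover, on the support of $\mu$,
$$|f|\le1,\qquad\mu(f\ge\tfrac34)\ge\tfrac15,\qquad\mu(B(x,r))\ge\tfrac r4,\qquad|f(x)-f(x')|\le10\big(\|x-x'\|/r\big)^\beta.$$
Put $a=r^\beta/10$ and $\eta=\frac12+a(f-\frac12)$. This distribution belongs to $\mathcal P$. By (5) and $r\le\rho$, any two points of the support within distance $r$ satisfy
$$\mathbb E\,\delta_T(x,x')\le\epsilon.\tag{14}$$

**Part (ii).** The stronger condition on $r$ improves the right side of (14) to $\epsilon/k_T$. Distinct output codes have $\delta_T\ge1/k_T$. So $z_T(x)=z_T(Rx)$ with probability at least $1-\epsilon$.

If $f(x)\ge3/4$, then $x$ and $Rx$ have opposite Bayes labels, and $|2\eta-1|\ge a/2$ at both. When their codes agree, one of them is misclassified. Hence $\mathcal E(g)\ge(a/2)(1-\epsilon)/5$.

**Part (i).** Let $\bar f_j$ be the $\mu$-average of $f$ over $C_j$. Let $f_j$ be its average over the training points in $C_j$, with $f_j=\bar f_j$ if there are none. For the test point $x_0$, put
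$$F=\frac1{k_T}\sum_{j:x_0\in C_j}|f_j|.$$
Given the network and all inputs, the mean of $\hat\eta(x_0)$ is at most $\frac12+a(F-\frac12)$. We bound $\mathbb EF$ by three terms.

First, the properties of $R$ give $2\int_{C_j}f\,d\mu=\int f(x)\big(\mathbb I[x\in C_j]-\mathbb I[Rx\in C_j]\big)\,d\mu$. Therefore
$$\mathbb E\,\frac1{k_T}\sum_{j:x_0\in C_j}|\bar f_j|=\mathbb E\,\frac1{k_T}\sum_j\Big|\int_{C_j}f\,d\mu\Big|\le\int\mathbb E\,\delta_T(x,Rx)\,d\mu\le\epsilon.$$

Second, call unit $j$ *small* if $\mu(C_j)<r/8$. A point drawn from $\mu$ conditioned on $B(x_0,r)$ misses a small region with probability at least $1/2$. By (14), the expected fraction of small units among those active at $x_0$ is at most $2\epsilon$. Each of them has $|f_j|\le1$.

Third, let $n_j$ be the number of training points in $C_j$. We use the binomial bound $\mathbb E\big[\mathbb I[n_j>0]/n_j\big]\le2/((n+1)\mu(C_j))$ [Györfi et al., 2002, Lemma 4.1]. Given the network, it shows that a unit that is not small satisfies $\mathbb E|f_j-\bar f_j|\le4/\sqrt{nr}\le\epsilon$.

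So $\mathbb EF\le4\epsilon$, and $\Pr(F\ge1/2)\le1/25$. With probability at least $4/25$, we have both $f(x_0)\ge3/4$ and $F<1/2$. On this event $2\eta(x_0)-1\ge a/2$, while the conditional mean of $\hat\eta(x_0)$ is below $1/2$.

It remains to handle the label noise. Condition on the network and the inputs, and let $Z$ be $\hat\eta(x_0)$ minus its conditional mean. It is a weighted sum of independent centered Bernoulli variables with parameters in $[1/4,3/4]$. Each of these has kurtosis at most $3$, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\sqrt{\mathbb EZ^2/3}\le\mathbb E|Z|=2\,\mathbb EZ_-\le2\sqrt{\mathbb EZ^2\,\Pr(Z\le0)}.$$
Thus $\Pr(Z\le0)\ge1/12$, which is also true if $Z$ vanishes identically. When $Z\le0$ on the event above, the prediction is wrong. Hence $\mathcal E(g)\ge a/150$. $\square$

### B.4 Proof of Theorem 4.4(iii)

Constants in this proof depend on $d_0$. Let $\mu$ be uniform on a great sphere $\mathcal S^{d_0}$. Let $p_1,\dots,p_N$ be a maximal $r$-separated subset of it, so that $N\asymp r^{-d_0}$. Taking the constant $c$ of the theorem small ensures $N\ge400$. For $\sigma\in\{\pm1\}^N$, put
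$$\eta_\sigma(x)=\frac12+\frac14\sum_i\sigma_i\big(r/2-\|x-p_i\|\big)_+^\beta.$$
This function is $(1,\beta)$-smooth. The caps $B(p_i,r/4)$ have equal masses, and their total mass is bounded below by a constant. On cap $i$, the Bayes label is given by $\sigma_i$, and $|2\eta_\sigma-1|\ge r^\beta/8$.

Draw one point $x_i$ uniformly from each cap. The excess risk of any classifier is at least a constant times $r^\beta$ times its expected fraction of errors on these points. So it suffices to prove the following for every fixed choice of the $x_i$: with probability at least $1/4$ over the network and a uniform $\sigma$, every linear readout errs on at least $N/8$ of them. Averaging then yields a single $\sigma$ with the claimed risk.

**Few output units are used.** Put $\Lambda=\log(3/r)$ and $r_0=\rho\Lambda^{-2^{T-2}}$. Cover the sphere by at most $Cr_0^{-d_0}$ balls of radius $r_0$ centered on it. Assign each $x_i$ to a center $o_i$ within distance $r_0$. By (5), applied with $r_0$ and $\ell=T-1$, and because $K\le C_1\log M$,
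$$\mathbb E\,\delta_{T-1}(x_i,o_i)\le\frac2{C_1\Lambda\log M}.$$
Call $x_i$ *good* if $\delta_{T-1}(x_i,o_i)$ is at most eight times this bound. Two applications of Markov's inequality show that at least $N/2$ points are good with probability at least $3/4$.

Condition on the first $T-1$ layers. The normalized codes of the good points assigned to one center lie within distance $\sqrt{32/(C_1\Lambda\log M)}$ of the normalized code of that center. Since $\log(2N)\le C\Lambda$, inequality (9) gives $\|D\|_\psi\le1/\sqrt{8\log M}$ when $C_1$ is large.

Let $U$ be the number of output units active at some good point. Lemma 3.2(ii), with $t=\sqrt{8\log M}$, gives $\mathbb EU\le Ck_Tr_0^{-d_0}$. The assumption $r\le cr_0k_T^{-1/d_0}$ makes this at most $N/1600$ when $c$ is small. So with probability at least $1/2$, there are at least $N/2$ good points and $U+1\le N/200$.

**Counting labelings.** Affine threshold functions of $U$ variables have VC dimension $U+1$. On the event above, Sauer's lemma shows that linear readouts produce at most
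$$\big(eN/(U+1)\big)^{U+1}\le(200e)^{N/200}\le e^{N/30}$$
labelings of the good points. By Hoeffding's inequality, a fixed labeling disagrees with $\sigma$ on fewer than a quarter of these points with probability at most $e^{-N/16}$. So with conditional probability at least $1/2$, every linear readout makes at least $N/8$ errors. $\square$

### B.5 Proof of Corollary 4.5

Take $r=\kappa n^{-\alpha}$, with the constant $\kappa$ so large that $cr^\beta$ exceeds the assumed bound on the risk. For large $n$ we have $C_1/n\le r\le1$ and $d\ge6/r^2$. So in each case the upper restriction on $r$ in Theorem 4.4 must fail.

Raise the reversed inequality to the power $2/(2^T-1)\le2$. Using $2^T/(2^T-1)\le2$ and $\log(3/r)=O(\log n)$, we obtain (i), (ii) and (iii).

Now let $M=n^{O(1)}$. In case (i), taking logarithms gives $2\alpha\log n/(2^T-1)\le\log\log n+O(1)$. Hence $T\ge T_n+1-o(1)$. In the other two cases the right side becomes $O(\log\log n)$, which gives $T\ge T_n-O(1)$. $\square$

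### B.6 Proof of Theorem 4.6

By rescaling the thresholds, we may take the rows to be standard Gaussian. Put $J=\lceil C\log m\rceil$ and $r=J^{-3}$. Take orthonormal vectors $x_*,e_0,e_1,\dots,e_J$. The support consists of $x_*$ and the $2J$ points
$$p_i^\pm=\frac{x_*\pm r(ie_0+e_i)}{s_i},\qquad s_i=\sqrt{1+r^2(i^2+1)},\qquad i=1,\dots,J.$$
This set is bi-Lipschitz equivalent, with an absolute constant, to $r\cdot\{-J,\dots,J\}$. So it is $(A,1)$-homogeneous for an absolute constant $A$.

Give $x_*$ mass $w=1/(8J+1)$ and every other point mass $4w$. Put $a=r^\beta/2$. Let $\eta=\frac12+a$ at $x_*$ and $\eta=\frac12-a$ elsewhere. Since $\|x_*-p_i^\pm\|\ge r$, this function is $(1,\beta)$-smooth.

**No unit isolates $x_*$.** Suppose a row $\theta$ scores $x_*$ strictly above all other points of the support, and $|\theta\cdot x_*|\le J$. Then for every $i$,
$$|i\,\theta\cdot e_0+\theta\cdot e_i|<\frac{(s_i-1)J}{r}\le rJ^3=1.$$
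Given $\theta\cdot e_0$, these $J$ events are independent, and each has probability at most $0.7$. So the probability that any row scores $x_*$ strictly highest is at most $m(0.7^J+2e^{-J^2/2})\le1/4$. Outside this event, whatever the thresholds, every unit active at $x_*$ is also active at another point of the support.

**The other points outvote $x_*$.** For each point $p$ of the support, put $Z_p=\sum_{i:x_i=p}(y_i-\frac12)$. Its mean is $wan$ at $x_*$ and $-4wan$ elsewhere. By Hoeffding's inequality, all the $Z_p$ are less than their means plus $wan$, except with probability $(2J+1)e^{-2w^2a^2n}$. This is at most $1/4$, because $w^2a^2\ge cJ^{-8}$ and $n\ge CJ^9$.

With probability at least $1/2$, both conclusions hold. Then the centered labels in every unit active at $x_*$ sum to less than $2wan-3wan<0$. So each such unit has $\hat\eta_j<1/2$, and $x_*$ is misclassified. The excess risk is therefore at least $wa\ge cJ^{-4}$. $\square$
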